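\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\edge}[1]{\langle #1 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Synchronous Contour Algorithm:\\ A Counterexample and a Tight Iteration Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Contour} algorithm of Du, Alvarado Rodriguez, Li, Dindoost and Bader finds connected components by applying a minimum-mapping operator to all edges in parallel. Their main theorem states that the synchronous algorithm needs at most $\lceil\log_{3/2}d_{max}\rceil+1$ iterations, where $d_{max}$ is the largest diameter of a component. We cannot give a simpler proof of this theorem, because it is false. A short induction shows that the algorithm needs at least $d_{max}/2$ iterations on a family of grids that Andoni \emph{et al.} used against a different algorithm. We then prove a replacement. On every graph with $n$ vertices, the synchronous algorithm with its two-order operator converges within $\min\{d_{max},5\sqrt n\}$ iterations. For worst-case vertex IDs this is tight up to a constant factor, even on planar graphs, so an $\mathcal{O}(\log n)$ bound fails as well. The same bounds hold for the synchronous \emph{FastSV} algorithm. All proofs are elementary and self-contained.
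\end{abstract}

\begin{IEEEkeywords}
connected components, parallel algorithm, label propagation, worst-case analysis
\end{IEEEkeywords}

\section{Introduction}
Many computations on a large graph begin by splitting it into connected components. A parallel algorithm usually does this by keeping one label per vertex and improving the labels until each component agrees on one. When an iteration takes linear work, the number of iterations determines the cost.

There are two basic ways to move a label. Label propagation passes it along an edge, and finishes within $d_{max}$ iterations, where $d_{max}$ is the largest diameter of a component. Hooking and compressing \cite{sv} treat labels as pointers, which lets a label travel a long way in one step.

The \emph{Contour} algorithm \cite{contour} combines the two in one operator. Theorem~1 of \cite{contour} asserts that it identifies the components of any graph within
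\begin{equation}\label{eq:claim}
\lceil\log_{3/2}d_{max}\rceil+1
\end{equation}
iterations. Our aim was to simplify the proof of this assertion. The assertion turns out to be false, so we disprove it and determine the correct worst-case order. Our results concern the synchronous algorithm for which it was stated (Alg.~1 of \cite{contour}), and our lower bounds use chosen vertex IDs.

This paper makes three contributions.
\begin{enumerate}
\item A short disproof of \eqref{eq:claim}, and of every $o(d_{max})$ bound, using the grid of Andoni \emph{et al.} \cite{andoni} (Theorem~\ref{thm:grid}). The example also locates an invalid step in the original proof.
\item A proof that $\min\{d_{max},5\sqrt n\}$ iterations suffice for every graph with $n$ vertices (Theorem~\ref{thm:main}).
\item A family of planar graphs on which this bound is attained up to a constant factor (Theorem~\ref{thm:main}). Thus \eqref{eq:claim} cannot be repaired by writing $n$ for $d_{max}$.
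\end{enumerate}

\section{Contour Algorithm}
\subsection{Problem Description}
Let $G=\edge{V,E}$ be an undirected graph with $V=\{0,\dots,n-1\}$. We identify a vertex with its ID. We write $N[v]$ for the set consisting of $v$ and its neighbors, and $N[S]=\bigcup_{v\in S}N[v]$.

The label of $v$ after $t$ iterations is $L_t[v]$, with $L_0[v]=v$, and $L_t^2[v]$ means $L_t[L_t[v]]$. At time $t$, a vertex $v$ \emph{points to} $L_t[v]$, and it is a \emph{root} if it points to itself.

\begin{definition}[Convergence Time]
$T(G)$ is the least $t$ at which every vertex points to the smallest vertex of its component.
\end{definition}

We do not count a final iteration that only detects that nothing has changed.

\subsection{Minimum-Mapping Operator}
In iteration $t+1$, each edge $\edge{w,v}$ offers the value $\min(L_t^2[w],L_t^2[v])$ to the vertices $w$, $v$, $L_t[w]$ and $L_t[v]$. Each vertex then keeps the smallest of its old label and the values offered to it. This is Alg.~1 of \cite{contour}.

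Labels never increase and never leave their component. In particular $L_t^2[x]\le L_t[x]\le x$, and one iteration can be written as
\begin{equation}\label{eq:rule}
\begin{aligned}
M_t[v]&=\min\{L_t^2[u]: u\in N[v]\},\\
L_{t+1}[x]&=\min\{M_t[v]: v=x \text{ or } L_t[v]=x\}.
\end{aligned}
\end{equation}

\emph{FastSV} \cite[Alg.~2]{fastsv}, which also reads old labels and writes to a separate array, offers $L_t^2[v]$ to $u$ and $L_t[u]$ for each ordered pair of neighbors $u,v$. It also offers $L_t^2[u]$ to $u$. The only further offer in \eqref{eq:rule} is that of $L_t^2[u]$ to $L_t[u]$, which already has this label. So the two algorithms compute the same arrays $L_t$, and our bounds on $T(G)$ apply to both.

\section{Time Complexity Analysis}
\subsection{A Counterexample}
We start with the usual bound for label propagation.

\begin{lemma}[Label Propagation]\label{lem:prop}
If $x$ and $y$ are at distance at most $t$, then $L_t[x]\le y$. Hence $T(G)\le d_{max}$.
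\end{lemma}
\begin{proof}
By \eqref{eq:rule}, $L_{t+1}[x]\le L_t^2[u]\le L_t[u]$ for every $u\in N[x]$. Induct on $t$.
\end{proof}

In the next graph the pointers double in length, but they run along the columns, while the label $0$ has to cross the columns.

\begin{definition}[Tall Grid]
For $r\ge1$, the graph $G_r$ consists of the rectangular grid with vertices $(i,j)$, for rows $1\le i\le 2^{r-1}$ and columns $1\le j\le r$, and a vertex $0$ adjacent to all of column $1$. The ID of $(i,j)$ is $(i-1)r+j$.
\end{definition}

\begin{theorem}[Grid Convergence]\label{thm:grid}
The graph $G_r$ has diameter at most $2r$, and $T(G_r)=r$.
\end{theorem}
\begin{proof}
Column $j$ is at distance $j$ from vertex $0$. This bounds the diameter. By Lemma~\ref{lem:prop}, the columns $j\le t$ have label $0$ at time $t$, so $T(G_r)\le r$. We claim that
\begin{equation}\label{eq:grid}
L_t[(i,j)]=(i-2^t+1,\,j)\quad\text{if } i\ge2^t \text{ and } j>t.
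\end{equation}
This holds for $t=0$. Assume it for $t$, put $a=2^t-1$, and let $x=(i,j)$ with $i\ge 2a+2$ and $j\ge t+2$.

Suppose that $v$ points to $x$ at time $t$. Its row is at least $i$, because $v\ge x$. Its column exceeds $t$, because its label is not $0$. So $v=(i+a,j)$ by \eqref{eq:grid}.

Therefore every $u$ that enters the computation of $L_{t+1}[x]$ in \eqref{eq:rule} is a grid vertex with row at least $i-1\ge 2a+1$ and column at least $j-1>t$. The smallest of them is $(i-1,j)$. Applying \eqref{eq:grid} twice shows that $L_t^2$ subtracts $2a$ from the row of each such $u$ and keeps its column. Thus $L_{t+1}[x]=(i-1-2a,j)$, which proves the claim.

At time $r-1$, the vertex $(2^{r-1},r)$ therefore has label $(1,r)\ne0$.
\end{proof}

For example, $G_{10}$ has $5121$ vertices and needs $10$ iterations, whereas \eqref{eq:claim} allows at most $\lceil\log_{3/2}20\rceil+1=9$. In general $T(G_r)\ge d_{max}/2$. Lemma~1 of \cite{contour} permits two applications of the operator per iteration, but counting two synchronous sweeps as one iteration only halves our bound.

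A fixed higher order $h$ does not help either. That operator uses $L_t^h$ for $L_t^2$ in \eqref{eq:rule}, and admits each $v$ with $L_t^e[v]=x$ for some $0\le e<h$. Put $a_0=0$ and $a_{t+1}=ha_t+1$, and give the grid $a_{r-1}+1$ rows. In the induction above, the admitted vertices now have the form $(i+ea_t,j)$, and $L_t^h$ subtracts $ha_t$ from the row. We obtain $L_t[(i,j)]=(i-a_t,j)$ for $i>a_t$ and $j>t$, so $r$ iterations are still needed. From here on we consider only order two.

\subsection{Where the Original Proof Fails}
The bound \eqref{eq:claim} does hold when the IDs follow a breadth-first order.

\begin{lemma}[Ordered Convergence]\label{lem:bfs}
Let $\delta(v)$ be the distance from $v$ to the smallest vertex of its component. Suppose that, within each component, $u\le v$ implies $\delta(u)\le\delta(v)$. Then $T(G)\le\lceil\log_2(d_{max}+1)\rceil$.
\end{lemma}
\begin{proof}
We show that $\delta(L_t[v])\le\max\{0,\delta(v)-2^t+1\}$. This is clear if $t=0$ or $\delta(v)=0$. For the inductive step, choose a neighbor $u$ of $v$ with $\delta(u)=\delta(v)-1$. Since $L_{t+1}[v]\le L_t^2[u]$, two uses of the induction hypothesis give
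\[
\delta(L_{t+1}[v])\le\max\{0,\delta(v)-1-2(2^t-1)\}.\qedhere
\]
\end{proof}

The argument in \cite{contour} first treats an input that is a path. Its Lemma~3 then applies the resulting bound to shortest paths inside an arbitrary graph. This assumes that the rest of the graph cannot slow a path down, and $G_r$ shows that it can. For $i=2^{r-1}$, the shortest path $\edge{0,(i,1),\dots,(i,r)}$ has increasing IDs. On its own it converges within $\lceil\log_2(r+1)\rceil$ iterations by Lemma~\ref{lem:bfs}. Inside $G_r$ it takes $r$.

\subsection{An Upper Bound in the Number of Vertices}
The grid has exponentially many vertices, so it leaves room for a good bound in terms of $n$. We get one by charging the iterations to a small set of vertices.

\begin{lemma}[Square-Root Convergence]\label{lem:upper}
Every graph $G$ with $n$ vertices has $T(G)\le5\sqrt n$.
\end{lemma}
\begin{proof}
Components evolve independently, so assume that $G$ is connected and $n\ge2$. Let $\rho=\lfloor\sqrt{3n/2}\rfloor<n$. Scan the vertices in increasing order, and add a vertex to a set $Q$ unless it is within distance $2\rho$ of an earlier member. Then $0\in Q$. The balls of radius $\rho$ about the members of $Q$ are disjoint and have at least $\rho+1$ vertices each, so $|Q|\le n/(\rho+1)$. Every vertex $y$ is within distance $2\rho$ of some $w(y)\in Q$ with $w(y)\le y$. By Lemma~\ref{lem:prop},
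\begin{equation}\label{eq:net}
L_t[y]\le w(y)\le y\qquad(t\ge2\rho).
\end{equation}
In particular, all roots lie in $Q$ from time $2\rho$ on.

Let $A_t=\{L_t[v]:v\in V\}$ be the set of labels in use. Every new label has the form $L_t^2[u]$, so
\[
A_{t+1}\subseteq\{L_t[y]:y\in A_t\}\subseteq A_t.
\]
If $A_t$ contains a non-root, let $x_t$ be the largest one. If $z\in A_{t+1}$ is a non-root at time $t$, then $z=L_t[y]$ for some non-root $y\in A_t$, and so
\begin{equation}\label{eq:drop}
z=L_t[y]<y\le x_t.
\end{equation}
We divide the times $2\rho\le t<T(G)$ into three cases.

(1) \emph{All of $A_t$ consists of roots.} Since $t<T(G)$, some edge $\edge{u,v}$ has $L_t[u]<L_t[v]$. The root $L_t[v]\in Q$ receives a smaller label and is never a root again. This happens at most $|Q|$ times.

(2) \emph{$x_t\in Q$.} By \eqref{eq:drop}, $x_t\notin A_{t+1}$, so $x_t$ is never used as a label again. This happens at most $|Q|$ times.

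(3) \emph{$x_t\notin Q$.} Charge $t$ to the largest $w\in Q$ below $x_t$. Any $z\in A_{t+1}\setminus Q$ is a non-root at time $t$. With $y$ as in \eqref{eq:drop}, inequality \eqref{eq:net} gives $z\le w(y)\le w$. Hence $x_{t'}<w$ at every later time $t'$ in this case, and $w$ is not charged again. This too happens at most $|Q|$ times.

Altogether $T(G)\le2\rho+3n/(\rho+1)\le2\sqrt{6n}<5\sqrt n$.
\end{proof}

\subsection{A Matching Lower Bound}
The label $0$ spreads quickly when it reaches a vertex to which many others point. We prevent this with a sequence of vertices $c_0>c_1>\cdots>c_K=0$. Most of the graph will point to $c_0$, then to $c_1$, and so on. Each of these vertices receives $0$ in the same iteration in which the others stop pointing to it.

\begin{definition}[Relay Graph]
Let $K\ge2$ be a power of two, and write $q=2K=2^k$. The graph $H_K$ has the following parts.
\begin{itemize}
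\item For $0\le i\le K$, \emph{leg} $i$ is a path with vertices $x_{i,j}$, $1-q\le j\le q$, in this order. Its \emph{tip} is $c_i=x_{i,1-q}$. The legs share the end $p=x_{i,q}$ and are otherwise disjoint.
\item For $0\le i<K$, \emph{rung} $i$ is the edge $\edge{x_{i,i},x_{i+1,i}}$.
\item One more vertex $p'$ is adjacent to $p$ and $c_0$.
\end{itemize}
The \emph{height} of $x_{i,j}$ is $\max\{-j,j-1\}$, and that of $p'$ is $q$. The tip $c_i$ has ID $K-i$. The other vertices get the IDs $K+1,K+2,\dots$ in order of decreasing height, with ties broken arbitrarily.
\end{definition}

The graph has $(K+1)(4K-1)+2\le6K^2$ vertices. All are within distance $2q-1$ of $p$, so the diameter is less than $8K$. It is planar: draw the legs in order as rays from $p$, with rung $i$ between legs $i$ and $i+1$, and $p'$ between legs $K$ and $0$.

The first $k$ iterations are plain pointer doubling. Let $\pi$ be the map that fixes the tips, sends $p$ to $p'$ and $p'$ to $c_0$, and otherwise is given by
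\[
\pi(x_{i,j})=\begin{cases}x_{i,j-1}&\text{if } j\le0,\\ x_{i,j+1}&\text{if } j\ge1.\end{cases}
\]
If $y$ is not a tip, then $\pi(y)$ is smaller than every non-tip of the same height as $y$. In particular $\pi(y)\le y$ for all $y$.

\begin{lemma}[Doubling Phase]\label{lem:double}
On $H_K$, we have $L_t=\pi^{2^t-1}$ for $0\le t\le k$.
\end{lemma}
\begin{proof}
The case $t=0$ is clear. Suppose that $L_t=\pi^a$, where $a=2^t-1$ and $t<k$, so that $2a\le q-2$. We claim that $M_t[v]=\pi^{2a+1}(v)$. The vertex $\pi(v)\in N[v]$ supplies this value, so it suffices to show that $\pi^{2a}(u)\ge\pi^{2a+1}(v)$ for every other $u\in N[v]$.

If $u=v$ or $\pi(u)=v$, this follows from $\pi(y)\le y$. Otherwise, either $u$ and $v$ both have height $0$, or they are the ends of a rung $i\ge1$ and $\pi$ moves them in step towards $p$. In both situations $\pi^{2a}(u)$ and $\pi^{2a}(v)$ are equal or are non-tips of the same height. The inequality follows.

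A vertex $v$ pointing to $x$ has $M_t[v]=\pi^{a+1}(x)\ge M_t[x]$. So \eqref{eq:rule} gives $L_{t+1}[x]=M_t[x]=\pi^{2a+1}(x)$.
\end{proof}

To describe where the label $0$ goes afterwards, put
\[
Z_1=\{p\},\qquad Z_{s+1}=N[Z_s]\cup\{c_{s-1}\}\quad(1\le s<K).
\]
By induction, every vertex of $N[Z_s]$ is within distance $s$ of $p$ or of a tip $c_i$ with $i\le s-2$. For $s<K$, walks of this length reach no rung, since $q-s>K$ and $1-q+s<0$. They reach $c_0$ through $p'$ only if $s\ge2$. Thus, for $1\le s<K$, every $x_{i,j}\in N[Z_s]$ satisfies
\begin{equation}\label{eq:far}
j>K\qquad\text{or}\qquad(i\le s-2\text{ and }j<0).
\end{equation}

\begin{lemma}[Relay Phase]\label{lem:relay}
For $1\le s\le K$, the labels of $H_K$ at time $k+s$ are
\begin{itemize}
\item $c_i$ on the vertices $x_{i,j}$ with $i\ge s$ and $j\le s$;
\item $c_s$ on $c_{s-1}$ and $x_{s-1,s-1}$;
\item $0$ on $Z_s$;
\item $c_{s-1}$ on all other vertices.
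\end{itemize}
Consequently $T(H_K)>K$.
\end{lemma}
\begin{proof}
We use induction on $s$. By Lemma~\ref{lem:double}, $L_k=\pi^{q-1}$. So at time $k$, the vertex $x_{i,j}$ points to $c_i$ if $j\le0$, to $p$ if $j=1$, and to $p'$ if $j=2$. All remaining vertices, including $p$ and $p'$, point to $c_0$. Hence $L_k^2$ is $c_i$ on the $x_{i,j}$ with $j\le0$, and $c_0$ elsewhere. It follows that $M_k$ is $c_i$ on the $x_{i,j}$ with $i\ge1$ and $j\le1$, is $c_1$ on $x_{0,0}$, and is $c_0$ elsewhere. By \eqref{eq:rule}, $L_{k+1}$ differs from $M_k$ at just two vertices: $c_0$ receives $c_1$ from $x_{0,0}$, and $p$ receives $c_K=0$ from $x_{K,1}$. This proves the case $s=1$.

Now assume the description for some $s<K$, and let $t=k+s$. For $i>s$, put $W_i=\{x_{i,j}:j\le s\}$. The tips $c_s,\dots,c_K$ are roots, and $c_{s-1}$ points to $c_s$. So $L_t^2$ is $c_i$ on $W_i$, is $0$ on $Z_s$, and is $c_s$ elsewhere.

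The only rung that meets any $W_i$ is rung $s$, which joins $W_{s+1}$ to $x_{s,s}$. Together with \eqref{eq:far}, this shows that the sets $N[W_i]$ and $N[Z_s]$ are pairwise disjoint, and
\[
M_t[v]=\begin{cases}
c_i&\text{if } v=x_{i,j},\ i>s,\ j\le s+1,\\
c_{s+1}&\text{if } v=x_{s,s},\\
0&\text{if } v\in N[Z_s],\\
c_s&\text{otherwise.}
\end{cases}
\]
The array $L_{t+1}$ can differ from $M_t$ only at the labels in use, which are $c_{s-1},\dots,c_K$. There are three cases.

(1) The tip $c_K=0$ stays a root. So does $c_i$ for $s<i<K$, because exactly the vertices of $W_i$ point to it.

(2) The vertices pointing to $c_s$ are $c_{s-1}$, $x_{s-1,s-1}$ and the $x_{s,j}$ with $j\le s$. By \eqref{eq:far}, none is in $N[Z_s]$. So $c_s$ gets the label $c_{s+1}$, from $x_{s,s}$.

(3) The vertex $x_{K,s+1}$ points to $c_{s-1}$, so $c_{s-1}$ gets the label $0$.

This is the description for $s+1$. Finally, $x_{0,1}\notin Z_K$ by \eqref{eq:far}, so its label at time $k+K$ is $c_{K-1}\ne0$.
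\end{proof}

\begin{theorem}[Graph Convergence]\label{thm:main}
Every graph $G$ with $n$ vertices satisfies
\[
T(G)\le\min\{d_{max},5\sqrt n\}.
\]
Conversely, if $\mu=\min\{d,\sqrt n\}\ge16$, there is a connected planar graph $G$ with at most $n$ vertices and diameter at most $d$, and an assignment of IDs to it, such that $T(G)>\mu/16$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:prop} and~\ref{lem:upper} give the upper bound. For the lower bound, let $K\ge2$ be the largest power of two not exceeding $\mu/8$. Then $H_K$ has at most $6K^2\le n$ vertices and diameter less than $8K\le d$. By Lemma~\ref{lem:relay}, $T(H_K)>K>\mu/16$.
\end{proof}

\section{Related Work}
Shiloach and Vishkin \cite{sv} used hooking and compressing to find components in $\mathcal{O}(\log n)$ parallel time. \emph{FastSV} \cite{fastsv} drops their unconditional hooking step and lets non-roots hook. Theorem~\ref{thm:main} shows that the resulting update rule does not keep the logarithmic guarantee.

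Rastogi \emph{et al.} \cite{rastogi} conjectured that their Hash-to-Min algorithm takes $\mathcal{O}(\log d_{max})$ rounds. Andoni \emph{et al.} \cite{andoni} refuted this with a tall grid whose first column is joined to the minimum vertex. The graph in Theorem~\ref{thm:grid}, and the idea of making pointers double in the wrong direction, are theirs. Our part there is the verification for the minimum-mapping operator. The grid forces only $\mathcal{O}(\log n)$ iterations, and we know of no earlier source for the square-root bounds.

Liu and Tarjan \cite{lt} analyze closely related minimum-labeling algorithms and point out errors in several earlier analyses. They prove $\mathcal{O}(\log n)$ bounds for two algorithms that hook only roots, and $\mathcal{O}(\log^2 n)$ bounds for two others. Lemma~\ref{lem:upper} follows them in measuring progress by the shrinking set of vertices that are still pointed to, and combines this with a standard ball-packing argument. They conjecture a logarithmic bound for their algorithm P, which compresses after hooking. Our lower bound uses the fact that both steps read the same old labels, so it does not settle that conjecture.

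Bounds close to $\mathcal{O}(\log d_{max})$ are known for more elaborate randomized algorithms. For graphs with $m\ge2n$ edges, Behnezhad \emph{et al.} \cite{behnezhad} achieve $\mathcal{O}(\log d_{max}+\log\log_{m/n}n)$ rounds in the massively parallel model. Liu, Tarjan and Zhong \cite{ltz} obtain the same bound on a CRCW PRAM.

\section{Conclusion}
The logarithmic iteration bound stated for the synchronous \emph{Contour} algorithm is false. With the two-order operator, the worst case over graphs and vertex IDs is $\Theta(\min\{d_{max},\sqrt n\})$, for both \emph{Contour} and \emph{FastSV}. A logarithmic bound does hold when the IDs follow a breadth-first order.

These results do not contradict the small iteration counts measured in \cite{contour}. We have not analyzed random IDs or the asynchronous variants, and we have not decided whether the bound of \cite{contour} holds for every input that is itself a path.

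\end{document}
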